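# Instance Optimality in Utility-Optimized Local Differential Privacy: Pure Mechanisms versus Interactive Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms for Local Differential Privacy (LDP) and Utility-optimized LDP (ULDP) are usually certified by their worst-case mean squared error (MSE). This leaves open whether another protocol could do far better on the distribution at hand, or under another metric. We compare pure mechanisms with an oracle that knows the distribution up to relabeling within each sensitivity class and may run any fully interactive protocol. Users are i.i.d., and we assume that the smallest privacy budget is at most 13 or that no value has frequency above 1 − 10⁻⁶.

For every such distribution and every sample size, one non-interactive mechanism with a constant factor more users matches the oracle's error up to a constant factor. For top-k mining within a class, it suffices to sort the counts. For MSE, mean absolute error, Hellinger error and maximum error within a class, the aggregator is given the oracle's knowledge, but the mechanism is not. Every order-optimal pure LDP mechanism has this property, and a black-box transformation carries it to ULDP. An aggregator with no prior knowledge achieves the MSE guarantee up to an additive term. For ULDP with ε ≤ 1 and n ≥ 1/ε², this term is O((nε²)^(−3/4)) for every domain size, and that rate cannot be improved.

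## 1 Introduction

ULDP [2] protects only the sensitive values of a domain. He, Zhu, Liu, Pan and Dong [1] connected it to LDP through a transformation, GLUTF, which turns order-optimal pure LDP mechanisms into order-optimal ULDP mechanisms. Yoon, Park, Nam and Lee [5] then found the exact minimax constant.

These guarantees concern one metric, the worst distribution, large samples and non-interactive protocols. The experiments in [1] show why one wants more. The ranking of mechanisms changes when MSE is replaced by mean absolute error (MAE), while most mechanisms behave alike on frequent item mining. Real frequencies are also skewed, which invites protocols that exploit prior knowledge or query users adaptively. Interaction can give exponential savings for other local tasks [9]. **How much can such tailoring gain for frequency estimation?**

Two difficulties arise. First, the oracle's error has no usable formula, even for a fixed mechanism without privacy [12]. Second, comparing distributions that differ by swapping two values gives too weak a lower bound. It fails, for example, when one rare value hides among many common ones and the budget is large. We combine swaps with a second-moment argument that treats all the common values at once.

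The results below hold for i.i.d. users and for *non-degenerate* distributions, meaning those that satisfy the assumption in the abstract.

- **Lower bound.** We give an explicit bound for every distribution, sample size and fully interactive protocol (Theorem 1). It allows any number of sensitivity levels.
- **Instance optimality.** Two inequalities on the pure probabilities guarantee that a mechanism matches the oracle up to constant factors in users and error (Theorem 2). For estimation, the aggregator uses the sorted frequencies. For mining within a class, it uses no prior knowledge. Theorem 3 treats mining across classes against a worst-case-relabeling benchmark.
- **Transformation.** Every order-optimal pure LDP mechanism satisfies the inequalities, and a modified GLUTF preserves them (Theorem 4). GLUTF itself does not: its mechanism uUE can need Ω(s/e^ε) times more users when there are s sensitive values.
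- **No prior knowledge.** We bound the additive cost in MSE of not knowing the sorted frequencies (Theorem 5). The bound is tight for ε ≤ 1 over a wide range of domain sizes (Theorem 6).

The constants are universal but large, and we have not optimized them.

## 2 Preliminaries

### 2.1 Problem Definition and Notations

Users hold independent samples from a distribution $c$ on $X=\{1,\dots,d\}$. Each value $x$ has a budget $\varepsilon_x\in(0,\infty]$. Values with the same budget form a **class**. We write

$$\kappa=1-e^{-\min_x\varepsilon_x},\qquad \nu=\frac1{e^{\varepsilon}-1}\quad\text{for a class with budget }\varepsilon .$$

The **shape** of $c$ is the sorted list of frequencies in each class. We call $c$ **non-degenerate** if $\kappa\max_xc_x\le1-10^{-6}$. This holds for every $c$ when $\min_x\varepsilon_x\le13$.

**Threat Model.** Users follow the protocol, and the server sees every message.

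### 2.2 Privacy Model

A protocol may use public randomness and may query each user many times, adaptively. It is **private** if, for every transcript $T$ and every user, replacing that user's value $x$ by any $x'$ gives

$$\Pr[T\mid x,\text{others}]\le e^{\varepsilon_x}\Pr[T\mid x',\text{others}].$$

An infinite budget imposes no constraint. Equal budgets give LDP. Every ULDP mechanism is private with budget $\varepsilon$ on the sensitive set $X_S$ and budget $\infty$ on the non-sensitive set $X_N$.

Transcript probabilities factor over users [8]: $\Pr[T\mid x_1,\dots,x_n]=\prod_i v_{i,T}(x_i)$. For every possible transcript, privacy places each factor in the cone

$$\mathcal V=\{v\ge0:\ v(x')\ge e^{-\varepsilon_x}v(x)\text{ for all }x,x'\}.$$

We use nothing else about protocols. For continuous transcripts, read densities for probabilities.

### 2.3 Pure Mechanisms

Following [1, 3], each report *supports* a set of values.

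**Definition 1.** A private mechanism is **pure** if each class has constants $q\ge0$ and $\gamma>0$ such that a user holding $x'$ supports a value $x$ of that class with probability $q+\gamma\mathbb 1\{x'=x\}$. It is **$K$-efficient** if, in every class,

$$\gamma\ge\kappa/K\qquad\text{and}\qquad q/\gamma^2\le K\nu/\kappa. \tag{1}$$

In the notation of [1], $(q,\gamma)$ is $(q^*,p^*-q^*)$ on $X_S$ and $(0,z^*)$ on $X_N$.

From $N$ reports, the unbiased estimate is $\hat c_x=(\mathrm{count}_x/N-q)/\gamma$. The **sorted estimate** $\tilde c$ orders each class by $\hat c$, breaking ties arbitrarily. It gives the $i$-th value the $i$-th largest true frequency of that class. Thus the order needs no prior knowledge, while the numbers come from the shape.

### 2.4 Utility Metrics

Fix a non-decreasing function $g$. The task is to estimate $g(c_x)$ for each $x$. The identity gives frequency estimation, and a step function gives top-$k$ mining.

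An **oracle** is a private protocol with $n$ users that outputs $\hat g\in\mathbb R^X$. It may be designed with knowledge of the shape and the metric. We run it on $\pi c$, where $\pi$ is a uniformly random class-preserving permutation and $(\pi c)_{\pi(x)}=c_x$. We then set

$$R_x=\hat g_{\pi(x)},$$

so that $R_x$ estimates $g(c_x)$. For $g$ the identity, $\mathrm{OPT}_n(c)$ is the infimum of $\mathbb E\|R-c\|_2^2$ over oracles.

Within a class, define two costs:

$$L(u,t)=\frac{(u-t)_+^2}{u+\nu},\qquad U(t,u)=(t-u)_+\ln\Big(1+\frac{(t-u)_+}{u+\nu}\Big).$$

They measure how hard it is for a frequency $u$ to appear as low as $t$, or as high as $t$. We allow $t=\pm\infty$, and use $0/0=0$ and $y/0=\infty$ for $y>0$. Each cost increases with the gap between $t$ and $u$. **For fixed $u$, halving the gap divides either cost by at most 4.**

## 3 General Lower Bound Framework

The idea is to simulate an arbitrary protocol from simple independent samples. Write $\mathbf 1_x$ for the unit vector at $x$. Call $\ell\in\mathbb R^X$ **admissible** if its entries sum to 1 and $\langle v,\ell\rangle\ge0$ for all $v\in\mathcal V$. Its entries may be negative.

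**Lemma 1.** *Fix a private protocol and finitely many admissible vectors $\ell_o$. There is a Markov kernel $M$ with the following property. If $c=\sum_o\lambda_o\ell_o$ for a probability vector $\lambda$, then $M$ maps $n$ independent samples from $\lambda$ to the transcript under $c$.*

*Proof.* Put $M(T\mid o_1,\dots,o_n)=\prod_i\langle v_{i,T},\ell_{o_i}\rangle\ge0$. Expanding the product shows that its sum over $T$ is $\sum_{x_1,\dots,x_n}\prod_i\ell_{o_i}(x_i)=1$. Averaging over the $o_i$ gives $\prod_i\langle v_{i,T},c\rangle$. □

Let $z$ be a value of smallest budget. The vectors $\ell_x=(\mathbf 1_x-(1-\kappa)\mathbf 1_z)/\kappa$ and $\ell_\perp=\mathbf 1_z$ are admissible, and

$$c=\sum_x\kappa c_x\ell_x+(1-\kappa)\ell_\perp. \tag{2}$$

So every protocol can be simulated from samples that are erased with probability $1-\kappa$. A second decomposition also captures the noise level $\nu$.

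**Lemma 2.** *Let $c,c'$ agree outside two values $a,b$ of one class, and put $\Delta=|c_a-c'_a|$. The KL divergence between the transcripts under $c$ and $c'$ is at most $24\kappa n\Delta^2/\nu$. If $c'$ swaps $c_a>c_b$, it is at most $12\kappa n\,U(c_a,c_b)$.*

*Proof.* Let $\varepsilon$ be the budget of the class. Put $\eta=e^{-\varepsilon}\le1-\kappa$, $\beta=\nu/6$ and $S=c_a+c_b$. Define

$$\rho=(1-\kappa)^2\mathbf 1_z+\tfrac{\kappa\eta}2(\mathbf 1_a+\mathbf 1_b),\qquad \omega=1-\textstyle\sum_x\rho_x=\kappa(2-\kappa-\eta)\in[\kappa,2\kappa].$$

Take $v\in\mathcal V$ and put $V=(v(a)+v(b))/2$. Every $v(x)$ is at least $(1-\kappa)v(z)$ and at least $\eta V$. Hence

$$(1-\bar\kappa)\eta V\le\langle v,\rho\rangle\le\min_xv(x),\qquad\text{where }\bar\kappa=\kappa(1-\kappa)\le\min\{\tfrac14,1/\nu\}.$$

In particular, $\ell_a=(\mathbf 1_a-\rho)/\omega$ and $\ell_b=(\mathbf 1_b-\rho)/\omega$ are admissible. The remainder

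$$r=c-\omega(c_a+\beta)\ell_a-\omega(c_b+\beta)\ell_b=\sum_{x\ne a,b}c_x\mathbf 1_x-\beta(\mathbf 1_a+\mathbf 1_b)+(S+2\beta)\rho$$

is the same for $c$ and $c'$. If $\varepsilon=\infty$, it is entrywise non-negative. Otherwise,

$$\langle v,r\rangle\ge\eta V\big[1-S-2\beta e^{\varepsilon}+(S+2\beta)(1-\bar\kappa)\big]\ge\eta V\big[\tfrac34-4\beta/\nu\big]=\tfrac{\eta V}{12}.$$

The all-ones vector lies in $\mathcal V$, so in both cases $r$ is zero or a positive multiple of an admissible vector. By Lemma 1 and data processing, the divergence is at most

$$n\omega\sum_{x\in\{a,b\}}(c_x+\beta)\ln\frac{c_x+\beta}{c'_x+\beta}.$$

The inequality $\ln y\le y-1$ bounds this by $2n\omega\Delta^2/\beta$, which gives the first claim. For a swap, it equals $n\omega\Delta\ln(1+\Delta/(c_b+\beta))$. The second claim follows from $\ln(1+6y)\le6\ln(1+y)$. □

The next lemma is the core of the argument. It says that an oracle that usually gives a certain answer must sometimes give that answer with two values exchanged. Let $R^{ab}$ denote $R$ with entries $a$ and $b$ exchanged.

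**Lemma 3.** *Let $c$ be non-degenerate, and let $\Pr[R\notin\mathcal E]=\delta\le1/8$ for a set $\mathcal E$ of outputs. For $a,b$ in one class with $c_a>c_b$, put $P_{ab}=\Pr[R^{ab}\in\mathcal E]$. Then*

$$e^{-14\kappa nU(c_a,c_b)}\le3P_{ab}. \tag{3}$$

*Moreover, for any list of such pairs $(a,b)$ whose first entries are distinct,*

$$\sum_{(a,b)}e^{-28\kappa nL(c_a,c_b)}\le3\sum_{(a,b)}P_{ab}+8\delta. \tag{4}$$

*Proof.* Let $\tau$ be the transposition of $a$ and $b$. Since $\pi\tau$ is uniform, $R^{ab}$ has the law of $(\hat g_{\pi(x)})_x$ when the protocol is run on $\pi\tau c$. Conditioning on $\pi$ and applying Lemma 2 gives $\mathrm{KL}(R\,\|\,R^{ab})\le12\kappa nU(c_a,c_b)$. Data processing bounds the left side below by $\frac78\ln(1/P_{ab})-\ln2$. This proves (3).

For (4), write $\Delta_a=c_a-c_b$ for the pair with first entry $a$. If $\Delta_a\le c_b+\nu$, then

$$U(c_a,c_b)\le\frac{\Delta_a^2}{c_b+\nu}\le2L(c_a,c_b),$$

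so (3) bounds that pair's term by $3P_{ab}$.

Call the remaining pairs *far*. They satisfy $L(c_a,c_b)\ge\Delta_a/2$. By (2), we may generate $R$ as follows. Draw erased samples $O_1,\dots,O_n$ from $c$, independently of $\pi$, and give $\pi(O_1),\dots,\pi(O_n)$ to the kernel $M$. Here permutations fix $\perp$.

For each far pair, mark every occurrence of $a$ independently with probability $\Delta_a/c_a$. Let $F_a$ be the event that no occurrence of $a$ is marked. Since $-\ln(1-y)\le14y$ on $[0,1-10^{-6}]$,

$$\Pr[F_a]=(1-\kappa\Delta_a)^n\ge e^{-14\kappa n\Delta_a}\ge e^{-28\kappa nL(c_a,c_b)}.$$

For $a\ne a'$, we also have

$$\Pr[F_a\cap F_{a'}]=(1-\kappa\Delta_a-\kappa\Delta_{a'})^n\le\Pr[F_a]\Pr[F_{a'}].$$

Given $F_a$, the samples are i.i.d. and take the values $a$ and $b$ with equal probability. The map $(\pi,O)\mapsto(\pi\tau,\tau O)$ therefore preserves the conditional law. It leaves the kernel's input unchanged and turns $R$ into $R^{ab}$. So if $\Pr[R\in\mathcal E\mid F_a]\ge1/2$, then

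$$\Pr[F_a]\le2\Pr[F_a,\ R^{ab}\in\mathcal E]\le2P_{ab}.$$

Let $Z$ be the sum of $\mathbb 1_{F_a}$ over the other far pairs, and let $\mu=\mathbb EZ$. Then $\mathbb EZ^2\le\mu+\mu^2$, and Cauchy–Schwarz gives

$$\mu/2\le\mathbb E\big[Z\,\mathbb 1\{R\notin\mathcal E\}\big]\le\sqrt{\delta(\mu+\mu^2)}.$$

Thus $\mu\le4\delta(1+\mu)$, and so $\mu\le8\delta$. Adding the three kinds of pairs proves (4). □

For subsets $A,B$ of one class, define

$$\Psi_m(A,B;t)=\sum_{a\in A}e^{-mL(c_a,t)}+\sum_{b\in B}e^{-mU(t,c_b)}.$$

**Theorem 1.** *Let $c$ be non-degenerate, and let $A,B$ be subsets of one class with $c_a>c_b$ for all $a\in A$, $b\in B$. For any oracle and any real $y$, put*

$$\mathrm{err}=\sum_{a\in A}\Pr[R_a\le y]+\sum_{b\in B}\Pr[R_b>y].$$

*Then some $t\in[-\infty,\infty]$ satisfies $\Psi_{112\kappa n}(A,B;t)\le11\,\mathrm{err}$.*

*Proof.* Let $\delta_x$ be the term of $x$ in $\mathrm{err}$. Call $x$ *reliable* if $\delta_x\le1/8$. If $A$ has no reliable value, take $t=\infty$, so that $\Psi=|A|\le8\,\mathrm{err}$. If $B$ has none, take $t=-\infty$.

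Otherwise, let $a^*$ be the least frequent reliable value of $A$, and $b^*$ the most frequent reliable value of $B$. Take $t=(c_{a^*}+c_{b^*})/2$. There are three kinds of terms.

- A value $x$ of $A$ with $c_x<c_{a^*}$, or of $B$ with $c_x>c_{b^*}$, is unreliable. It contributes at most $1\le8\delta_x$.
- If $b\in B$ and $c_b\le c_{b^*}$, then $U(t,c_b)\ge U(c_{a^*},c_b)/4$. By (3) with $\mathcal E=\{R_{a^*}>y\}$, it contributes at most $3\delta_b$.
- If $a\in A$ and $c_a\ge c_{a^*}$, then $L(c_a,t)\ge L(c_a,c_{b^*})/4$. By (4) with $\mathcal E=\{R_{b^*}\le y\}$, these values together contribute at most $3\sum_a\delta_a+8\delta_{b^*}$.

No $\delta_x$ is charged more than 11 times. □

## 4 Instance Optimality of Pure Mechanisms

We now show that the same two costs control every efficient pure mechanism. Only the marginal law of each count is needed, so correlations between counts do not matter.

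**Lemma 4.** *For $N$ reports of a $K$-efficient pure mechanism, put $m=\kappa N/(2K)$. Then*

$$\Pr[\hat c_x\le t]\le e^{-mL(c_x,t)},\qquad\Pr[\hat c_x\ge t]\le e^{-mU(t,c_x)}.$$

*Proof.* The count is $\mathrm{Bin}(N,\lambda)$ with $\lambda=q+\gamma c_x$. The case $\lambda=0$ is trivial. By (1), $\lambda/\gamma^2\le K(c_x+\nu)/\kappa$.

Put $\Delta=|t-c_x|$. The Chernoff exponent for the lower tail is at least $N\gamma^2\Delta^2/(2\lambda)\ge mL(c_x,t)$. For the upper tail, it is at least $\frac{N\gamma\Delta}2\ln(1+\gamma\Delta/\lambda)$. With $\alpha=\kappa/(K\gamma)\le1$, we have $\gamma\Delta/\lambda\ge\alpha\Delta/(c_x+\nu)$. The claim follows from $\ln(1+\alpha y)\ge\alpha\ln(1+y)$. □

Lemma 4 shows that Theorem 1 is tight up to constants in $n$ and in the error, because thresholding $\hat c$ at $t$ makes at most $\Psi_m(A,B;t)$ mistakes in expectation. Sorting achieves this without knowing $t$.

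**Theorem 2 (Main theorem).** *Let $c$ be non-degenerate, let $\mathcal C$ be a class, and let $g$ be non-decreasing. Let $\tilde c$ be the sorted estimate from $N\ge224Kn$ reports of a $K$-efficient pure mechanism. For any oracle with $n$ users, put*

$$E_x=|g(\tilde c_x)-g(c_x)|,\qquad E^*_x=|R_x-g(c_x)|.$$

1. *For every convex non-decreasing $\varphi$ with $\varphi(0)=0$,*
$$\mathbb E\sum_{x\in\mathcal C}\varphi(E_x)\le11\,\mathbb E\sum_{x\in\mathcal C}\varphi(2E_x^*).$$
2. *For every $h\ge0$,*
$$\Pr\Big[\max_{x\in\mathcal C}E_x>2h\Big]\le14\Pr\Big[\max_{x\in\mathcal C}E^*_x>h\Big].$$

*Proof.* Here $m\ge112\kappa n$. Call a pair $(a,b)$ with $c_a>c_b$ *inverted* if $\hat c_a\le\hat c_b$. For every $t$, an inverted pair has $\hat c_a\le t$ or $\hat c_b\ge t$.

**Part 1.** Fix $y$ and $h\ge0$, and put

$$A=\{x\in\mathcal C:g(c_x)>y+h\},\qquad B=\{x\in\mathcal C:g(c_x)<y-h\}.$$

Suppose that $j$ values $a\in A$ have $g(\tilde c_a)<y-h$. They lie in the last $|B|$ positions of the sorted order, so at least $j$ values of $B$ lie before those positions. This gives $j$ disjoint inverted pairs. By Lemma 4 and Theorem 1, $\mathbb Ej\le11\,\mathrm{err}$. The same bound holds for the number of $b\in B$ with $g(\tilde c_b)>y+h$.

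Now integrate over $y$. A value $x$ is counted above for a set of $y$ of length $(E_x-2h)_+$. It is an oracle mistake for a set of $y$ of length $(E_x^*-h)_+$. Hence

$$\mathbb E\sum_x(E_x-2h)_+\le22\,\mathbb E\sum_x(E_x^*-h)_+=11\,\mathbb E\sum_x(2E^*_x-2h)_+.$$

Every $\varphi$ in the statement is a non-negative mixture of the functions $u\mapsto(u-2h)_+$. Part 1 follows.

**Part 2.** Let $\mathcal E$ be the set of outputs with $\max_{x\in\mathcal C}E_x^*\le h$, and let $\delta=\Pr[R\notin\mathcal E]$. We may assume $\delta\le1/8$.

Call $(a,b)$ *separated* if $g(c_a)-g(c_b)>2h$. For a separated pair, $R^{ab}\in\mathcal E$ implies that $a$ and $b$ are exactly the values of $\mathcal C$ with $E^*_x>h$. These events are disjoint and lie in $\{R\notin\mathcal E\}$. So the sum of $P_{ab}$ over all separated pairs is at most $\delta$.

Whenever they exist, let $b(a)$ be the most frequent $b$ with $(a,b)$ separated, and let $a(b)$ be the least frequent $a$ with $(a,b)$ separated. If some $E_x$ exceeds $2h$, the positional argument of Part 1 gives a separated pair $(a,b)$ that is inverted. Comparing with $(c_a+c_b)/2$ shows that

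$$\hat c_a\le\tfrac12(c_a+c_{b(a)})\qquad\text{or}\qquad\hat c_b\ge\tfrac12(c_{a(b)}+c_b).$$

By Lemma 4, then (4) and (3), the probability that this happens is at most

$$\sum_ae^{-28\kappa nL(c_a,c_{b(a)})}+\sum_be^{-28\kappa nU(c_{a(b)},c_b)}\le(3\delta+8\delta)+3\delta.\qquad\square$$

The following ratios to the oracle therefore hold simultaneously, from one set of reports. For the last two rows, assume that the $k$-th and $(k+1)$-th frequencies of the class differ, and let $g$ be the indicator of the top $k$.

| Metric | Ratio | Aggregator needs the shape? |
|---|---|---|
| MAE | 22 | yes |
| MSE or squared Hellinger error | 44 | yes |
| Expected maximum error in a class | 28 | yes |
| $1-\mathrm{F1}$ for the top $k$ of a class | 22 | no |
| Probability of a wrong top-$k$ set in a class | 14 | no |

Under LDP there is only one class, so the last two rows describe ordinary frequent item mining. With several classes, the oracle knows how many of the overall top $k$ lie in each class. The next theorem, proved in Appendix A, withholds this knowledge from both sides.

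**Theorem 3.** *Suppose there are $\Lambda$ classes, each with at least three values. Let $c$ be non-degenerate, with distinct $k$-th and $(k+1)$-th frequencies. Suppose a private $n$-user protocol outputs $k$ values and misses at most $\mu$ of the top $k$ in expectation, on each of the $d!$ relabelings of $c$. Then the $k$ largest estimates from $N\ge896Kn$ reports of a $K$-efficient pure mechanism miss at most $(44+132\Lambda)\mu$ in expectation.*

## 5 Mechanism Instantiation

### 5.1 The Decoy Mechanism

A user forms a random set containing each value $x$ independently with probability $q_x=\kappa\nu_x/(2-\kappa)$, where $\nu_x$ is the $\nu$ of the class of $x$. With probability $\kappa/2$, she adds her own value. She reports the set, which supports its members.

Under LDP this is Optimized Unary Encoding (OUE) [3]. ULDP variants of OUE are already known (see [5]), and we claim no novelty for the mechanism.

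**Perturbation.** Let $Q$ be the law of the initial set. Every user reports $Y$ with probability at least $(1-\kappa/2)Q(Y)$. A user holding $x$ with $\varepsilon_x<\infty$ reports it with probability at most

$$Q(Y)\Big(1-\frac\kappa2+\frac\kappa{2q_x}\Big)=e^{\varepsilon_x}\Big(1-\frac\kappa2\Big)Q(Y).$$

So the mechanism is private. A non-sensitive value is never a decoy, so the mechanism also meets the invertibility requirement of ULDP.

**Utility analysis.** We have $\gamma=\kappa(1-q)/2$. Since $\nu\le(1-\kappa)/\kappa$, we also have $1-q\ge1/(2-\kappa)$. Hence $\gamma\ge\kappa/4$ and $q/\gamma^2\le8\nu/\kappa$. The mechanism is **8-efficient for every choice of budgets**.

### 5.2 LDP-to-ULDP Transformation

**Theorem 4.** *Let $\mathcal A$ be a pure $\varepsilon$-LDP mechanism on $s\ge2$ values. Suppose its unbiased estimate has worst-case MSE at most $K_0se^\varepsilon/(n(e^\varepsilon-1)^2)$, where $K_0\ge1$. Then $\mathcal A$ is $16K_0^2$-efficient. Moreover, one black-box call to $\mathcal A$ yields a $32K_0^2$-efficient pure ULDP mechanism with these $s$ values as its sensitive set.*

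*Proof.* At a point mass, $s-1$ estimates have variance $q(1-q)/(n\gamma^2)$. Since $e^\varepsilon/(e^\varepsilon-1)^2=\nu/\kappa$, we get $\min\{q,1-q\}/\gamma^2\le4K_0\nu/\kappa$. Privacy, applied to the support event and its complement, gives $\gamma\le q/\nu$ and $\gamma\le\kappa(1-q)$.

If $q\le1/2$, then $q/\gamma^2\le4K_0\nu/\kappa$ and $1/\gamma\le q/(\nu\gamma^2)\le4K_0/\kappa$. If $q>1/2$, then $1/\gamma\le\kappa(1-q)/\gamma^2\le4K_0\nu$, and (1) follows from $\nu\le1/\kappa$.

For the transformation, each user picks one of two branches with a fair coin.

- **Cover.** This is GLUTF [1] with its parameter $z$ set to 0. A sensitive user runs $\mathcal A$. With probability $f=sq/(\gamma+sq)$, a non-sensitive user runs $\mathcal A$ on a uniformly random sensitive value. Otherwise she names her value.
- **Disclosure.** As in Mangat's design [19], a non-sensitive user names her value with probability $\kappa$. In every other case the report is $\perp$, which supports nothing.

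The disclosure branch satisfies ULDP. In the cover branch, $f/s\ge1/(e^\varepsilon+s-1)$. So a non-sensitive user produces each output of $\mathcal A$ at least $e^{-\varepsilon}$ times as often as any sensitive user, and at most $e^\varepsilon$ times as often. She supports each sensitive value with probability $f(q+\gamma/s)=q$.

The mixture is therefore pure. Its parameters are $(q/2,\gamma/2)$ on $X_S$, and it has $z^*\ge\kappa/2$ on $X_N$. This at most doubles $K$. □

### 5.3 Comparison of the Mechanisms

The condition $z^*=\Omega(\kappa)$ is necessary for GLUTF. Suppose $|X_N|\ge2$, and let one non-sensitive value have frequency $1/2$ and the others frequency 0. A GLUTF report that does not name this value carries no information about which value it is. Any aggregator therefore misses it with probability at least $\frac12(1-z^*/2)^N$.

Disclosure with $n$ users misses it with probability at most $(1-\kappa/2)^n$. Matching this up to a constant factor, for large $n$, requires $N=\Omega(n\kappa/z^*)$.

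The mechanism uUE of [1] has $z^*=(e^\varepsilon-1)/(e^\varepsilon+s-1)$. It needs $\Omega(1+s/e^\varepsilon)$ times more users, although it is order-optimal. In contrast, uSS has $z^*\ge\kappa/2$ whenever its subset size is at least $s/(e^\varepsilon+1)$.

Some non-degeneracy assumption is also needed. At a non-sensitive point mass with $|X_N|\ge2$, disclosure fails with probability at most $e^{-\varepsilon n}$. The decoy mechanism fails with probability at least $2^{-N-1}$.

### 5.4 Aggregation without Prior Knowledge

We now remove the shape from the aggregator. Collect two batches of $N=1792n$ decoy reports. For a class of size $D$, put $\sigma^2=\nu/(\kappa n)$. Order the class by the first batch, and let $Z_1,\dots,Z_D$ be the second batch's unbiased estimates in that order. The estimate $\check c$ is defined class by class.

1. If $D\le\sigma^{-1/2}$, which includes $\sigma=0$, output $Z$.
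2. Otherwise, if $\sigma>1$, output 0.
3. Otherwise put $J=\lceil\sigma^{-1/2}\rceil$. Output the least-squares non-increasing fit to the first $\min\{D,J^3\}$ entries of $Z$, followed by zeros.

This takes $O(d\log d)$ time from the counts. The following theorems are proved in Appendices B and C.

**Theorem 5.** *For every non-degenerate $c$, with a universal implied constant,*

$$\mathbb E\|\check c-c\|_2^2\le352\,\mathrm{OPT}_n(c)+O\Big(\frac1{\kappa n}+\sum_{\text{classes}}\min\{D\sigma^2,\sigma^{3/2}\}\Big).$$

For ULDP with $\varepsilon\le1$ and $n\varepsilon^2\ge1$, the additive term is $O((n\varepsilon^2)^{-3/4})$, whatever $s$ and $d$ are. The next theorem shows that this rate is unavoidable.

**Theorem 6.** *For every $C\ge1$ there are $\alpha,\sigma_0>0$ with the following property. Suppose a class has budget at most 1, $\sigma\le\sigma_0$, and size $\sigma^{-1/2}\le D\le\exp(\sigma^{-1/2})$. Then every private protocol with at most $Cn$ users has MSE at least $C\cdot\mathrm{OPT}_n(c)+\alpha\sigma^{3/2}$ on some $c$.*

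## 6 Related work

Worst-case MSE is well understood for non-interactive LDP [4, 16] and ULDP [1, 2, 5]. Canonne and Gentle [15] give nearly tight worst-case bounds on maximum error. The MSE results have much better constants than ours, but none of these works compares mechanisms distribution by distribution. Local minimax theories [17, 18] are instance-specific in a different sense, through small perturbations of a parameter rather than relabelings of a domain. Value-dependent budgets are studied in [6, 7].

The relabeling oracle comes from competitive distribution estimation [10, 11, 12], where the observations are fixed and non-private. Those works obtain additive guarantees without extra samples. Our oracle also chooses the interactive protocol, and Theorem 2 has no additive term. Optimality of sorting within a fixed symmetric experiment is classical [14].

Several ingredients have earlier sources. Lemma 1 adapts the rank-one argument of Kairouz, Oh and Viswanath [8], who showed that randomized response simulates interactive protocols on bits. Swap arguments such as (3) are used for bandits [13]. Regressing one replicate on another is an empirical Bayes idea [20], and the maximal-inequality analysis of isotonic regression follows Zhang [21]. To our knowledge, inequality (4) and the resulting comparison with all interactive protocols are new.

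## 7 Conclusion

For non-degenerate distributions and the metrics of Theorem 2, tailoring a protocol to the shape, the metric or earlier answers gains only constant factors over an efficient pure mechanism. Order-optimality of a pure mechanism already implies this under LDP. Under ULDP, one must also disclose non-sensitive values at a rate of order $1-e^{-\varepsilon}$. Sharp constants, rank-discounted metrics such as NDCG, and an analogue of Theorem 5 for MAE remain open.

## Appendices

### A Proof for Theorem 3

Put $h=\lfloor22\mu\rfloor+1$. If $\min\{k,d-k\}<h$, there are at most $22\mu$ misses and we are done.

Otherwise, call the ranks $k-h+1,\dots,k+h$ the *window*. Let $u>u'$ be the frequencies at its two ends, and put $t_0=(u+u')/2$. By pairing missed values with wrongly selected ones, the number of misses is at most the number of top-$k$ values with $\hat c\le t_0$ plus the number of other values with $\hat c\ge t_0$.

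The $2h-2$ interior ranks of the window contribute at most $44\mu$. Call all other values *outer*, and consider a class of size $D$.

If $D<3h$, then $h\ge2$, and the class contributes at most $3h\le6(h-1)\le132\mu$.

If $D\ge3h$, split the outer values of the class into three groups of size at most $D-2h$. For one group, choose a relabeling that places the frequencies of the group and of the whole window in this class. Apply Theorem 1 to this relabeling. Take $A$ to be the top-$k$ values in the class, $B$ the rest of the class, $R$ the indicator of the protocol's output, and $y=1/2$. Since $\mathrm{err}\le2\mu$, some $t$ satisfies

$$\Psi_{112\kappa n}(A,B;t)\le22\mu<h.$$

We must have $u'<t<u$, since otherwise $h$ window values would each contribute 1. Every outer frequency is therefore at least half as far from $t_0$ as from $t$. Lemma 4 with $m\ge448\kappa n$ now bounds the group's expected contribution by $22\mu$. Summing over groups and classes proves the theorem. □

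### B Proof for Theorem 5

Fix a class and condition on the first batch. Let $\theta$ list the true frequencies in the estimated order, and let $u$ list them in decreasing order. Then $\|\theta-u\|^2$ is the squared error of the sorted estimate in this class. By Theorem 2, its expectation summed over classes is at most $44\,\mathrm{OPT}_n(c)$.

Each second-batch count is the number of decoy occurrences plus a $\mathrm{Bin}(N,\gamma\theta_i)$ number of additions. Hence $Z=\theta+\xi+\zeta$. The $\xi_i$ are i.i.d. and centered, with variance at most $q/(N\gamma^2)\le\sigma^2$. Also $\mathbb E\zeta_i^2\le\theta_i/(N\gamma)\le\theta_i/(\kappa n)$.

In case 1, the MSE is at most $2D\sigma^2+2\mathbb E\|\zeta\|^2$. In case 2, it is at most 1. Both bounds suffice, so consider case 3, where $\sigma^{3/2}<D\sigma^2$.

**Approximation.** Define $\bar u$ by keeping each $u_i\ge1/J$ and rounding each smaller $u_i$ down to the grid $\{j^2/J^3:0\le j<J\}$. Then $\bar u$ is non-increasing. It vanishes beyond index $J^3$, because $u_i\le1/i$. Since $\sqrt{u_i}-\sqrt{\bar u_i}\le J^{-3/2}$,

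$$\|u-\bar u\|^2\le\frac4{J^3}\sum_iu_i\le4\sigma^{3/2}.$$

The estimator is a Euclidean projection $P$ onto a closed convex cone that contains $\bar u$. Projections are non-expansive, so

$$\|P(Z)-\theta\|\le2\|\theta-u\|+2\|u-\bar u\|+\|\zeta\|+\|P(\bar u+\xi)-\bar u\|. \tag{5}$$

**Noise.** Split the fitted indices into maximal intervals on which $\bar u$ is constant. The non-increasing fit to a vector $y$ has $i$-th entry [22]

$$\min_{l\le i}\max_{r\ge i}\mathrm{avg}(y_l,\dots,y_r)=\max_{r\ge i}\min_{l\le i}\mathrm{avg}(y_l,\dots,y_r).$$

If $i$ lies in the interval $[l_0,r_0]$, it follows that

$$\min_{l\le i}\mathrm{avg}(\xi_l,\dots,\xi_{r_0})\le P(\bar u+\xi)_i-\bar u_i\le\max_{r\ge i}\mathrm{avg}(\xi_{l_0},\dots,\xi_r).$$

Averages of i.i.d. variables form a reverse martingale. By Doob's inequality, the second moment of the middle term is at most $4\sigma^2/(i-l_0+1)+4\sigma^2/(r_0-i+1)$. An interval of length $w$ thus contributes at most $8\sigma^2(1+\ln w)$.

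We bound the sum of $1+\ln w$ over the intervals in three parts.

- Intervals with value at least $1/J$ cover at most $J$ indices, so they contribute at most $J$.
- The interval with value 0 contributes at most $1+3\ln J\le3J$.
- The interval with value $j^2/J^3>0$ and length $w_j$ contributes at most $w_jj^2/J^2+2\ln(J/j)$. These terms sum to at most $3J$, because $\sum_jw_jj^2/J^3\le1$ and $J^J/J!\le e^J$.

The last term of (5) therefore has second moment at most $56\sigma^2J\le112\sigma^{3/2}$. Squaring (5) gives

$$\mathbb E\|P(Z)-\theta\|^2\le8\,\mathbb E\|\theta-u\|^2+O\big(\sigma^{3/2}+\mathbb E\|\zeta\|^2\big).$$

Summing over classes completes the proof. □

### C Proof for Theorem 6

Fix a large constant $\Gamma\ge4$, and let $I$ be the largest even integer at most $(\Gamma\sigma)^{-1/2}$. For small $\sigma$, we have $4\le I\le D$ and $I\ge(\Gamma\sigma)^{-1/2}/2$. Give $I$ values of the class the frequencies

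$$\frac1I+\frac{i-(I+1)/2}{I^2},\qquad i=1,\dots,I,$$

and give every other value frequency 0.

Group these $I$ values into pairs. In each pair, move mass $h=\sigma/\sqrt{192C}$ in one direction or the other. This gives a hypercube of distributions. In each of them, distinct frequencies differ by at least $\Gamma\sigma/2$, and positive frequencies are at least $1/(4I)$.

**Any protocol.** By Lemma 2, neighboring distributions have transcript divergence at most $24\kappa Cn(2h)^2/\nu=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. So each direction is guessed wrongly with average probability at least $1/4$. If the nearest direction to the estimate is wrong, that pair has squared error at least $2h^2$. Some distribution therefore has MSE at least

$$\frac{Ih^2}4=\frac{I\sigma^2}{768C}.$$

**The oracle.** The oracle runs the decoy mechanism with $n$ users and clips each estimate to $[0,1]$. It rounds to the nearest frequency in the shape, and outputs 0 in the other classes. Since $\nu\ge1/2$, Lemma 4 and $\ln(1+y)\ge y/(1+y)$ show that the clipped estimates satisfy

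$$\Pr[|\hat c_x-c_x|\ge\Delta]\le2e^{-\Delta^2/(48\sigma^2)}.$$

The rounded error is at most $2|\hat c_x-c_x|$, and it vanishes unless $|\hat c_x-c_x|\ge\Gamma\sigma/4$. Each positive frequency therefore contributes at most $\psi(\Gamma)\sigma^2$, where $\psi(\Gamma)\to0$ as $\Gamma\to\infty$.

A zero frequency is rounded wrongly only if $\hat c_x\ge1/(8I)$. The zero frequencies together contribute at most $2De^{-\Gamma/(3072\sigma)}$, which is $o(I\sigma^2)$ as $\sigma\to0$.

Choose $\Gamma$, and then $\sigma_0$, so that $C\cdot\mathrm{OPT}_n(c)\le I\sigma^2/(1536C)$ throughout the hypercube. The excess error is then at least $I\sigma^2/(1536C)\ge\alpha\sigma^{3/2}$, where $\alpha=1/(3072C\sqrt\Gamma)$. □
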